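# Learning a Hidden Fractional-Order Network from a Single Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Most networks are recorded through far fewer sensors than they have nodes. Under linear Gaussian Markov dynamics, such recordings cannot reveal the hidden wiring, because a change of basis of the state leaves the output unchanged. This paper shows that heterogeneous memory removes the obstruction. We consider a stable discrete-time fractional-order network, driven by unobserved noise and recorded through one noisy scalar sensor. For every directed graph with self-loops, we prove a dichotomy. If the fractional orders are pairwise distinct and every node has a path to the sensor, then for almost all edge weights the output spectrum determines the entire minimal network, up to the labels and units of its nodes. If either condition fails, no choice of weights is identifiable. The orders may be rational, and none of the parameters needs to be known. We also give a grid-search estimator that recovers the number of nodes and the graph from one trajectory of length $t$, and estimates all parameters at the rate $\mathcal O(t^{-1/2})$.

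## 1 Introduction

Fractional-order networks model signals with power-law memory, such as electroencephalograms [1, 2]. Each node has its own memory exponent, and a coupling matrix describes how the nodes interact. In these applications, much of the network is never measured.

For Markov models, hidden nodes are a fundamental obstacle. The spectrum of a scalar output of an $n$-state system has at most $2n+1$ free parameters, while the coupling matrix has $n^2$. Gupta, Pequito and Bogdan [2] posed the problem of learning a fractional-order network with hidden nodes. Their algorithm takes the number and the orders of these nodes as given, and it comes with no guarantee that the data determine the network. They leave the role of the hidden orders, and the dimension of the hidden part, to future work.

We settle the generic identifiability question for the model

$$
\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s,\qquad y_s=c^\top x_s+v_s,\qquad x_0=0. \tag{1}
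$$

Here $\boldsymbol\alpha\in(0,1)^n$, and the noises $\eta_s\sim\mathcal N(0,\Sigma)$ and $v_s\sim\mathcal N(0,\sigma^2)$ are all independent. Only the scalar $y_s$ is observed. The choice $c=e_1$ corresponds to recording a single node.

Our starting point is the work of Zhang et al. [1] on fully observed systems. They observe that $\Delta^{\boldsymbol\alpha}$ is diagonal, so that each order can be fitted together with one row of $A$. In (1) no row can be fitted, since the regressors are hidden. Diagonality nevertheless separates the nodes in another way. Continuing the symbol of $\Delta^{\boldsymbol\alpha}$ around its branch point multiplies the entry of node $j$ by the phase $e^{2\pi\mathrm i\alpha_j}$, and this phase acts as a label.

Two difficulties remain. First, a spectrum determines a transfer function only up to an all-pass factor. Second, when the orders satisfy integer relations, a group of nodes can carry the same phase as a single node.

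**Our contributions.** We characterize generic identifiability of (1), for every graph with self-loops, by two conditions: distinct orders, and a path from each node to the sensor (Theorem 1). Uniqueness is global. It holds against competing networks with arbitrary graphs, orders, sensors and noise covariances. We then prove a lower isometry bound and deduce a finite-sample guarantee with the optimal dependence on $t$ (Theorem 2). To our knowledge, these are the first results that identify the couplings among the hidden nodes of a general fractional-order network from its output alone.

## 2 Related Work

**Hidden nodes in integer-order systems.** The ambiguity of state-space realizations and spectral factors is classical [3, 4], and we borrow from this theory the device of comparing two factors through an all-pass matrix. Hayden et al. [5] and Gill and Li [6] describe families of networks with the same output. Positive results need more information, such as non-Gaussian noise [7], restrictions on how the hidden nodes are attached [8], or known node dynamics and measured inputs [9].

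**Fractional-order systems.** The finite-sample results in [1, 10] require the whole state. From [1] we take the use of diagonality, the stability assumption, and the plan of combining global separation with a local lower isometry bound on a grid. Pequito et al. [11] study sensor placement for recovering the state. Alavi et al. [12] study identifiability from known inputs, and work out battery circuits with one and two uncoupled fractional elements. Structural identifiability of fractional-order networks is also the subject of [13], which we have not been able to consult.

**Related inverse problems.** Li et al. [14] determine all orders of a coupled subdiffusion system from one component, with the coupling fixed and cooperative. Janno [15] recovers sources and initial states under an irrationality assumption on the order. The use of incommensurate exponents as labels is familiar from the reconstruction of quantum graphs [16]. In our setting the coupling is unknown, and no arithmetic condition is imposed.

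## 3 Preliminaries and Problem Formulation

### 3.1 Grünwald–Letnikov Difference Operator

The operator in (1) is $\Delta^{\boldsymbol\alpha}x_s=\sum_{k=0}^s\Psi_kx_{s-k}$, where

$$
\sum_{k\ge0}\Psi_kz^k=\operatorname{diag}\big((1-z)^{\alpha_1},\dots,(1-z)^{\alpha_n}\big).
$$

Hence $x_s=\sum_{m<s}G_m\eta_{s-1-m}$, with

$$
G(z)=\sum_{m\ge0}G_mz^m=\big(\operatorname{diag}((1-z)^{\alpha_j})-zA\big)^{-1}.
$$

### 3.2 Identification from One Sensor

A *network* with $n$ nodes is a real tuple $\theta=(\boldsymbol\alpha,A,c,\Sigma,\sigma^2)$ with $\boldsymbol\alpha\in(0,1)^n$, $c\ne0$, $\Sigma\succ0$ and $\sigma^2\ge0$. All networks below satisfy the stability condition of [1].

**Assumption 1.** $\det\big(\operatorname{diag}((1-z)^{\alpha_j})-zA\big)\ne0$ for $|z|\le1$.

This condition is open. It holds at $A=-\operatorname{diag}(\boldsymbol\alpha)$, because

$$
|(1-z)^\alpha+\alpha z|\ge\alpha\qquad(|z|\le1). \tag{2}
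$$

Indeed, the nonconstant Taylor coefficients of $(1-z)^\alpha+\alpha z$ have absolute sum $1-\alpha$. Taking $z=1$ in Assumption 1 shows that $A$ is invertible. We write

$$
B=A^{-1},\qquad b=c^\top B .
$$

The output spectrum and the autocovariances are

$$
f_\theta(\omega)=\sigma^2+c^\top G(e^{\mathrm i\omega})\Sigma G(e^{-\mathrm i\omega})^\top c,\qquad
\gamma_k(\theta)=\frac1{2\pi}\int_0^{2\pi}f_\theta(\omega)e^{\mathrm ik\omega}d\omega .
$$

Since $\mathbb E[y_sy_{s+k}]\to\gamma_k(\theta)$ as $s\to\infty$, the law of the output determines $f_\theta$.

Two networks are *equivalent* if, after relabeling the nodes, they have the same $\boldsymbol\alpha$ and $\sigma^2$, and

$$
\tilde A=S^{-1}AS,\qquad \tilde c^\top=c^\top S,\qquad \tilde\Sigma=S^{-1}\Sigma S^{-1} \tag{3}
$$

for a real invertible diagonal matrix $S$. This change of units preserves the output and the graph.

**Definition 1.** A network with $n$ nodes is *identifiable* if every network with at most $n$ nodes and the same spectrum is equivalent to it.

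The bound on the size is necessary, since one can always add nodes that do not affect the sensor. Two identifiable networks with the same spectrum are equivalent, whatever their sizes.

**Problem statement:** Decide which networks are identifiable, and estimate $n$ and $\theta$ from $y_1,\dots,y_t$.

## 4 Main Results

Section 4.1 describes the estimator, and Section 4.2 states the two theorems.

### 4.1 Autocovariance Grid Search

Call a network *normalized* if its orders are nondecreasing, and $\Sigma_{jj}=1$ and $b_j\ge0$ for all $j$. Every network is equivalent to a normalized one. This representative is unique when the orders are distinct and all $b_j\neq0$. For $m=1,\dots,\bar n$, let $\Theta_m$ be a nonempty compact set of normalized $m$-node networks.

> **Algorithm 1.**
>
> 1. Compute $\hat\gamma_k=t^{-1}\sum_{s=1}^{t-k}y_sy_{s+k}$ for $0\le k<t$, and set
> $$\mathcal L(\theta)=\max_{0\le k<t}\frac{|\hat\gamma_k-\gamma_k(\theta)|}{k+1}.$$
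> 2. For each $m$, let $\hat\theta_m$ minimize $\mathcal L$ over a finite $t^{-1/2}$-net of $\Theta_m$.
> 3. Let $\hat n$ be the least $m$ with $\mathcal L(\hat\theta_m)\le t^{-1/4}$, or $\bar n$ if there is none.
> 4. Return $\hat\theta=\hat\theta_{\hat n}$ and the edge set $\{j\to i:|\hat A_{ij}|>t^{-1/4}\}$.

### 4.2 Theoretical Guarantees

Let $\mathcal G$ be a directed graph on $[n]$ that contains all self-loops. Let $\mathbb R^{\mathcal G}$ be the space of matrices with $A_{ij}=0$ unless $j\to i$ is an edge. A node *reaches the sensor* if it has a directed path, possibly of length zero, to a node $i$ with $c_i\ne0$. The theorems refer to *regular* networks, which are defined by three explicit nondegeneracy conditions in Definition 2.

**Theorem 1.** *Every regular network is identifiable. Moreover, fix any $\mathcal G$, $\boldsymbol\alpha$, $c$, $\Sigma$ and $\sigma^2$.*

*(a) If the orders are pairwise distinct and every node reaches the sensor, then the network is regular for Lebesgue-almost every stable $A\in\mathbb R^{\mathcal G}$.*

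*(b) Otherwise, no stable $A\in\mathbb R^{\mathcal G}$ gives an identifiable network, even if the whole law of the output is known.*

The proof is in Appendix A. Only the edge weights are generic, so the theorem covers orders such as $(0.1,0.2,\dots,0.9)$ and any fixed noise covariance. Competitors need not be supported on $\mathcal G$, so the graph itself is identified. For example, the spectrum of any one node of a generic strongly connected network with distinct orders determines every edge.

**Theorem 2.** *Let the data come from a regular network $\theta_\star\in\Theta_n$, with $n\le\bar n$. There is a constant $C$, depending only on $\theta_\star$ and the sets $\Theta_m$, with the following property. If $\delta\in(0,1/2)$ and $t\ge C\log^2(2/\delta)$, then with probability at least $1-\delta$, Algorithm 1 returns $\hat n=n$, the exact support of $A_\star$, and an estimate satisfying*

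$$
\|\hat\theta-\theta_\star\|_2\le C\sqrt{\frac{\log(2/\delta)}{t}}.
$$

The proof is in Appendix B. The rate in $t$ is the one obtained in [1] with all $n$ coordinates observed, and it cannot be improved. Changing $A_{11}$ by $\epsilon$ changes the law of even the full state trajectory by only $\mathcal O(t\epsilon^2)$ in Kullback–Leibler divergence.

## 5 Proof Outline

We first show that the spectrum determines the network. We then differentiate that argument to obtain a quantitative bound.

### 5.1 Proof of Theorem 1: recovering the network from its spectrum

**Continuing the spectrum.** For $\xi\in\mathbb C$, put

$$
z=z(\xi)=1-e^\xi,\qquad \zeta=1/z,\qquad D=\operatorname{diag}(e^{\alpha_j\xi}),\qquad W=\operatorname{diag}(w_j)=D/z .
$$

We say that $\xi$ lies *over* $z(\xi)$. The points over a given value form a coset of $2\pi\mathrm i\mathbb Z$. Define

$$
P=\det(D-zA),\qquad N=c^\top\operatorname{adj}(D-zA),\qquad h=\frac{zN}{P}=c^\top(W-A)^{-1}.
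$$

The functions $P$ and $N$ are entire. Put $K(\xi,\chi)=N(\xi)\Sigma N(\chi)^\top$. On the curve

$$
\mathcal C=\{(\xi,\chi)\in\mathbb C^2:z(\xi)z(\chi)=1\},
$$

the spectrum extends to the meromorphic function

$$
f=\sigma^2+h(\xi)\Sigma h(\chi)^\top=\sigma^2+\frac{K(\xi,\chi)}{P(\xi)P(\chi)}. \tag{4}
$$

The curve is connected (Lemma 8), so the spectrum determines this extension. It is also invariant under shifting $\xi$ and $\chi$ *separately* by $2\pi\mathrm i$. This is what allows us to separate the two factors in (4).

**Sorting terms by node.** Let $p=\det(I-WB)$ and $g=b(I-WB)^{-1}W$. Since $W-A=-(I-WB)A$, we have

$$
P=z^n\det(-A)\,p,\qquad g=-hW,\qquad h=-b-gB. \tag{5}
$$

Consider the row $F=(p,\,pg)$, indexed by $0,\dots,n$. Its entry $j\ge1$ is $w_j$ times the determinant of $I-WB$ with row $j$ replaced by $b$. Thus $F$ is affine in each $w_j$:

$$
F=\sum_{J\subseteq[n]}F_J\prod_{j\in J}w_j .
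$$

Here $F_\emptyset=(1,0,\dots,0)$. For $j\geq 1$, entry $j$ of $F_J$ vanishes unless $j\in J$, and entry $j$ of $F_{\{j\}}$ is $b_j$.

Write $\sum_{j\in J}\alpha_j=m_J+\beta_J$, with $m_J\in\mathbb Z$ and $\beta_J\in[0,1)$. Then $m_J\le|J|-1$ for $J\ne\emptyset$, and

$$
\prod_{j\in J}w_j=e^{\beta_J\xi}(\zeta-1)^{m_J}\zeta^{|J|-m_J}.
$$

For distinct orders, define a square polynomial matrix $R(\zeta)$ with rows

$$
R_0=\sum_{J:\,\beta_J=0}F_J(\zeta-1)^{m_J}\zeta^{|J|-m_J},\qquad
R_l=\sum_{J:\,\beta_J=\alpha_l}F_J(\zeta-1)^{m_J}\zeta^{|J|-m_J-1}\quad(l\in[n]).
$$

When $F$ is expanded in the functions $e^{\beta\xi}$, $\beta\in[0,1)$, with $2\pi\mathrm i$-periodic coefficients, the coefficient of $1$ is $R_0$ and that of $e^{\alpha_l\xi}$ is $\zeta R_l$. Put $Q=\det R$. The next lemma controls all integer relations among the orders at once.

**Lemma 1.** *Let $\alpha_1<\dots<\alpha_n$. Both $R(0)$ and $R(1)$ have top row $(1,0,\dots,0)$. The lower right $n\times n$ block is upper triangular in $R(0)$ and lower triangular in $R(1)$, with diagonal $b$ in both cases. In particular, $Q(0)=Q(1)=\prod_jb_j$.*

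**Definition 2.** A network is *regular* if the following conditions hold.

- **(R1)** The orders are distinct, and $A_{jj}\ne0$ and $b_j\ne0$ for all $j$.
- **(R2)** If $(\xi,\chi)\in\mathcal C$ and $P(\xi)=0$, then $P(\xi+2\pi\mathrm i)$, $P(\chi)$ and $K(\xi,\chi)$ are all nonzero.
- **(R3)** No nonempty subcollection of the roots of $Q$, listed with multiplicity, has product $\pm1$.

These conditions are invariant under equivalence. Tildes will denote the objects of a competing network.

**Lemma 2.** *Let $\theta$ be regular, and let $\tilde\theta$ have $\tilde n\le n$ nodes and the same spectrum. Then $\tilde\sigma^2=\sigma^2$, $\tilde P=P$, $\tilde n=n$ and $\det\tilde A=\det A$. After relabeling, $\tilde{\boldsymbol\alpha}=\boldsymbol\alpha$.*

**Removing the all-pass factor.** The shifts of (4) give $\tilde h=hT$ for a rational all-pass matrix $T$. Lemma 1 forces $\det T(0)=\det T(1)$, which under (R3) leaves no room for a pole. So $T$ is constant, and the two opposite triangular forms make it diagonal.

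**Lemma 3.** *Every regular network is identifiable.*

**Lemma 4.** *Under the conditions of Theorem 1(a), (R1)–(R3) hold for almost every $A\in\mathbb R^{\mathcal G}$.*

### 5.2 Proof of Theorem 2: bounding the estimation error

**Lower isometry.** Dots denote derivatives along a direction $\dot\theta$ in parameter space.

**Lemma 5.** *Let $\theta$ be regular. If $\dot f=0$ and $\dot\Sigma_{jj}=0$ for all $j$, then $\dot\theta=0$.*

In the setting of Theorem 2, define the population loss

$$
\mathcal D(\theta)=\sup_{k\ge0}\frac{|\gamma_k(\theta)-\gamma_k(\theta_\star)|}{k+1}.
$$

Lemma 3 separates $\theta_\star$ from distant networks, and Lemma 5 separates it from nearby ones.

**Lemma 6.** *There are $\mu,L>0$ such that $\mathcal D\ge\mu$ on $\Theta_m$ for every $m<n$, and*

$$
\mu\|\theta-\theta_\star\|_2\le\mathcal D(\theta)\le L\|\theta-\theta_\star\|_2\qquad(\theta\in\Theta_n).
$$

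**Controlling the sampling error.**

**Lemma 7.** *There is a constant $C_1$ such that, for $\delta\in(0,1/2)$ and $t\ge\log(2/\delta)$, with probability at least $1-\delta$,*

$$
|\mathcal L(\theta)-\mathcal D(\theta)|\le C_1\sqrt{\log(2/\delta)/t}\qquad\text{for all }\theta\in\textstyle\bigcup_m\Theta_m .
$$

## 6 Conclusion

Distinct memory exponents make the hidden nodes of a linear Gaussian network distinguishable. For generic weights, one passive sensor then determines everything upstream of it, and one trajectory gives the parametric rate.

**Limitations and future work.** Algorithm 1 searches a grid of exponential size, and we make no claim of computational efficiency. Our constants are not explicit, and they cannot be polynomial in $n$ in general. The reason is the chain effect known from Markov systems [17].

To see this, take distinct orders in $[1/2,1)$, $c=e_1$, $\Sigma=I$ and $\sigma^2=1$. Let $A_{jj}=-\alpha_j$ and $A_{j,j+1}=1/4$, with all other entries zero. By (2), $|h_n|\le2^{2-n}$ on the unit circle. Halving $A_{n-1,n}$ therefore lowers the covariance of $(y_1,\dots,y_t)$ by at most $4^{2-n}$ in operator norm. Both covariances dominate $I$, so the divergence between the two laws is at most $16^{2-n}t$. By Theorem 1(a), both networks are limits of regular ones.

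It remains open how many sensors suffice for polynomial sample complexity, and which non-regular networks are identifiable.

## A Proof of Theorem 1

Throughout the appendices, *periodic* means $2\pi\mathrm i$-periodic in $\xi$, and the nodes of a regular network are sorted by order. We use repeatedly that $W\to0$ as $|\operatorname{Re}\xi|\to\infty$, uniformly in $\operatorname{Im}\xi$. This holds because $0<\alpha_j<1$.

### A.1 Proof of Lemma 1

At $\zeta=1$, only sets with $m_J=0$ contribute. In row $0$ this forces $J=\emptyset$. In row $l$ it gives $\sum_{j\in J}\alpha_j=\alpha_l$, so $J=\{l\}$ or $J\subseteq\{1,\dots,l-1\}$.

At $\zeta=0$, row $0$ requires $m_J=|J|$, so again $J=\emptyset$. Row $l$ requires $m_J=|J|-1$, that is, $\sum_{j\in J}(1-\alpha_j)=1-\alpha_l$. Hence $J=\{l\}$ or $J\subseteq\{l+1,\dots,n\}$.

The claim follows because $F_J$ is supported on $\{0\}\cup J$, and entry $l$ of $F_{\{l\}}$ is $b_l$. ∎

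### A.2 Proof of Lemma 2

By Lemma 8, $f=\tilde f$ on $\mathcal C$.

**Step 1: Measurement noise.** Let $z\uparrow0$ with $\xi$ and $\chi$ real. Then $\xi\to0$ and $\chi\to+\infty$, so $h(\xi)\to0$ and $h(\chi)\to-b$. Thus $f\to\sigma^2$, and likewise $\tilde f\to\tilde\sigma^2$. Hence $\tilde\sigma^2=\sigma^2$, and

$$
K(\xi,\chi)\tilde P(\xi)\tilde P(\chi)=\tilde K(\xi,\chi)P(\xi)P(\chi)\quad\text{on }\mathcal C. \tag{6}
$$

**Step 2: The denominator.** Let $\nu$ and $\tilde\nu$ denote the orders of vanishing of $P$ and $\tilde P$. Over $z=0$ we have $P=\det D\ne0$, so every zero of $P$ lies over $\mathbb C\setminus\{0,1\}$. By (R2) and (6),

$$
\tilde\nu(\xi)+\tilde\nu(\chi)\ge\nu(\xi)\qquad\text{for all }(\xi,\chi)\in\mathcal C .
$$

For $u\notin\{0,1\}$, let $d(u)=\sup_{z(\xi)=u}(\nu(\xi)-\tilde\nu(\xi))_+$. Then $\tilde\nu\ge d(u)$ at every point over $1/u$. In particular, $d(u)$ is finite.

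Write $\tilde P=\sum_\beta e^{\beta\xi}q_\beta(z)$, a finite sum over distinct $\beta\in[0,1)$, with polynomials $q_\beta$ that are not all zero. If $d(u)>0$, then $\tilde P$ vanishes at all points over $1/u$. By Lemma 9(a), every $q_\beta$ then vanishes at $1/u$. So $d(u)>0$ for only finitely many $u$. For each such $u$, the function $P$ has a zero over $u$. By (R2) it has none over $1/u$, and therefore $d(1/u)=0$.

Put

$$
r(z)=\prod_u\Big(\frac{z-u}{z-1/u}\Big)^{d(u)} .
$$

The function $r\tilde P/P$ is entire. The numerator of $r$ supplies the zeros that $\tilde P$ lacks over $u$, and the zeros of $\tilde P$ cancel the poles of $r$ over $1/u$. By (5),

$$
\frac{\tilde P}{P}=z^{\tilde n-n}\,\frac{\det(-\tilde A)}{\det(-A)}\,(1+o(1))\qquad(|\operatorname{Re}\xi|\to\infty). \tag{7}
$$

In this limit $z$ tends to $1$ or to $\infty$, and $r$ is finite at both points. Since $\tilde n\le n$, Lemma 10 shows that $r\tilde P/P$ is a constant, which is clearly nonzero.

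If some $d(u)$ were positive, $P$ would therefore vanish at every point over $u$. This contradicts the condition $P(\xi+2\pi\mathrm i)\neq0$ in (R2). Hence $r=1$. As $P(0)=\tilde P(0)=1$, we obtain $\tilde P=P$. Now (7) gives $\tilde n=n$ and $\det\tilde A=\det A$.

**Step 3: The orders.** At $\xi=2\pi\mathrm ik$, with $k\in\mathbb Z$, we have $z=0$ and $dz/d\xi=-1$. Jacobi's formula gives

$$
\frac{P'}{P}(2\pi\mathrm ik)=\sum_j\alpha_j+\sum_jA_{jj}e^{-2\pi\mathrm ik\alpha_j}. \tag{8}
$$

The same formula holds for $\tilde P$. By (R1) and Lemma 9(a), each of the $n$ distinct numbers $\alpha_j$ occurs among the $n$ entries of $\tilde{\boldsymbol\alpha}$. ∎

### A.3 Proof of Lemma 3

Let $\tilde\theta$ be as in Lemma 2, relabeled so that $\tilde{\boldsymbol\alpha}=\boldsymbol\alpha$. By (5), $\tilde p=p$.

**Step 1: A periodic change of basis.** Lemma 9(b) gives integers $k_1,\dots,k_n$ such that the matrix $H$ with rows $h(\xi+2\pi\mathrm ik_l)$ is invertible as a meromorphic matrix. Form $\tilde H$ with the same integers. Shifting $\xi$ and $\chi$ separately in (4) gives

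$$
H(\xi)\Sigma H(\chi)^\top=\tilde H(\xi)\tilde\Sigma\tilde H(\chi)^\top,\qquad
h(\xi)\Sigma H(\chi)^\top=\tilde h(\xi)\tilde\Sigma\tilde H(\chi)^\top .
$$

With $T=H^{-1}\tilde H$, these identities become

$$
T(\xi)\tilde\Sigma T(\chi)^\top=\Sigma,\qquad \tilde h=hT. \tag{9}
$$

Shifting $\xi$ alone in the first identity of (9) shows that $T$ is periodic.

**Step 2: It is rational.** By (5), the relation $\tilde h=hT$ reads $\tilde g=\kappa+gS$, where

$$
\kappa=(bT-\tilde b)\tilde A,\qquad S=BT\tilde A .
$$

Since $\tilde p=p$, we get $\tilde F=FM$, with the periodic matrix

$$
M=\begin{pmatrix}1&\kappa\\0&S\end{pmatrix}.
$$

By Lemma 9(a), we may compare the coefficients of $1,e^{\alpha_1\xi},\dots,e^{\alpha_n\xi}$. This gives $\tilde R=RM$. So $M$ and $T$ are rational functions of $\zeta$, and their finite poles are roots of $Q$. We now regard them as functions of $\zeta$. Then (9) becomes

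$$
T(\zeta)\tilde\Sigma T(1/\zeta)^\top=\Sigma. \tag{10}
$$

**Step 3: It is constant.** Let $\phi=\det T$. Since $\det\tilde A=\det A$, we have $\phi=\det M=\tilde Q/Q$. Lemma 1, applied to both networks, gives $\phi(0)=\phi(1)$. By (10),

$$
\phi(\zeta)\phi(1/\zeta)=\phi(1)^2\ne0 .
$$

Hence $\phi(\infty)=\phi(0)\neq 0$, and the zeros of $\phi$ are the reciprocals of its poles. If the poles are $\zeta_1,\dots,\zeta_q$, listed with multiplicity, then

$$
\phi(\zeta)=\phi(0)\prod_{i=1}^q\frac{\zeta-1/\zeta_i}{\zeta-\zeta_i}.
$$

Setting $\zeta=0$ gives $\prod_i\zeta_i^2=1$. The $\zeta_i$ form a subcollection of the roots of $Q$, so (R3) forces $q=0$. Thus $\phi$ is constant, and the finite poles of $T^{-1}=\operatorname{adj}(T)/\phi$ are also roots of $Q$.

By (10), $T(\zeta)=\Sigma T(1/\zeta)^{-\top}\tilde\Sigma^{-1}$. Since $Q(0)\ne0$, the matrix $T$ has no pole at infinity. A finite pole $\zeta_0$ would satisfy $Q(\zeta_0)=Q(1/\zeta_0)=0$. This contradicts (R3), using the single root $\zeta_0$ if $\zeta_0=\pm1$, and the pair otherwise. So $T$ has no poles and is constant.

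**Step 4: It is diagonal.** We now have

$$
M=R(0)^{-1}\tilde R(0)=R(1)^{-1}\tilde R(1).
$$

By Lemma 1, $\kappa=0$, and the real invertible matrix $S$ is both upper and lower triangular. Hence $S$ is diagonal and commutes with $W$. From $\tilde g=gS$ and $g=-hW$ we get $\tilde h=hS$, so $T=S$.

The equations $S=BT\tilde A$ and $\kappa=0$ now give $\tilde A=S^{-1}AS$ and $\tilde c^\top=\tilde b\tilde A=c^\top S$. Equation (10) gives $\tilde\Sigma=S^{-1}\Sigma S^{-1}$. This is (3). ∎

### A.4 Proof of Lemma 4

Conditions (R1)–(R3) make sense for every invertible $A$, so we ignore stability. Each fails on a Borel set. For (R2), this is because the set is a projection of a $\sigma$-compact set. By Fubini's theorem, it suffices to show that for almost every $A\in\mathbb R^{\mathcal G}$, the conditions hold at $\lambda A$ for all but countably many $\lambda>0$.

**Step 1: A test matrix, and (R1).** For each node $j$ with $c_j=0$, select the first edge of a shortest path from $j$ to the support of $c$. Following the selected edges from any node $j$ gives a unique path $\pi_j$. Let $\ell_j$ be its length and $\rho(j)$ its endpoint, which is its only node in the support of $c$.

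Let $A^\circ\in\mathbb R^{\mathcal G}$ have weight $1$ on the selected edges, nonzero diagonal entries $a_1,\dots,a_n$, and zeros elsewhere. It is triangular after a permutation. For the matrix $\lambda A^\circ$,

$$
P=z^n\prod_i(w_i-\lambda a_i),\qquad
N_j=z^{n-1}c_{\rho(j)}\lambda^{\ell_j}\prod_{i\notin\pi_j}(w_i-\lambda a_i). \tag{11}
$$

At $A^\circ$ we also have $b_j=\pm c_{\rho(j)}/\prod_{i\in\pi_j}a_i\ne0$. So $\det A\cdot\prod_jA_{jj}b_j$ is a nonzero rational function on $\mathbb R^{\mathcal G}$. Hence almost every $A$ is invertible and satisfies (R1), and then so do all its positive multiples.

**Step 2: (R2).** Fix a point of $\mathcal C$ and an invertible $A$. Then $P(\xi;\lambda A)$ is a polynomial in $\lambda$ of degree exactly $n$. Let $\Delta_1,\Delta_2,\Delta_3$ be its resultants with

$$
P(\xi+2\pi\mathrm i;\lambda A),\qquad P(\chi;\lambda A),\qquad K(\xi,\chi;\lambda A),
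$$

each regarded as a polynomial of formal degree $2n$. A resultant vanishes exactly when the two polynomials have a common root. Each $\Delta_i$ is polynomial in $A$ and holomorphic on $\mathcal C$. We show that none is identically zero.

For $\Delta_1$ and $\Delta_2$, choose a point with $|z(\xi)|\ne1$. Then

$$
w_j(\xi+2\pi\mathrm i)=e^{2\pi\mathrm i\alpha_j}w_j(\xi),\qquad |w_j(\chi)|=|z(\xi)|^{2-\alpha_j}|w_j(\xi)|,
$$

so both $w_j(\xi+2\pi\mathrm i)$ and $w_j(\chi)$ differ from $w_j(\xi)$. For $A=\operatorname{diag}(a)$, the roots in $\lambda$ are the numbers $w_j/a_j$. Roots with the same index therefore differ, and roots with different indices differ for generic $a$.

For $\Delta_3$, take $\xi=\chi=\log2$, so that $z=-1$. Take $A=A^\circ$, with the real numbers $w_j/a_j$ distinct. At the root $\lambda=w_j/a_j$, the row $N$ is real, and $N_j\ne0$ by (11). Hence $K=N\Sigma N^\top>0$ at every root.

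It follows that, for almost every $A$, each $\Delta_i$ is a nonzero holomorphic function on the connected curve $\mathcal C$. Such a function has countably many zeros. Each zero accounts for at most $n$ values of $\lambda$ at which (R2) fails.

**Step 3: (R3).** Let $A$ satisfy (R1). Passing to $\lambda A$ multiplies $B$ and $b$ by $\tau=1/\lambda$. Scaling $b$ only multiplies $Q$ by a nonzero constant. So we may keep $b$ fixed and study the polynomial $Q_\tau$ built from $(\tau B,b)$. Its coefficients are polynomials in $\tau$, and $Q_\tau(0)=\prod_jb_j$. For a fixed degree bound $q$, write

$$
Q_\tau(\zeta)=\Big(\prod_jb_j\Big)\prod_{i=1}^q(1-u_i\zeta),
$$

where some $u_i$ may be zero. The expression

$$
\Pi(\tau)=\prod_{\emptyset\ne I\subseteq[q]}\Big(1-\prod_{i\in I}u_i^2\Big)
$$

is symmetric in the $u_i$, so it is a polynomial in $\tau$. It vanishes exactly when (R3) fails. At $\tau=0$ we have $F=(1,b_1w_1,\dots,b_nw_n)$, so $Q_0$ is constant and $\Pi(0)=1$. Thus (R3) fails for only finitely many $\lambda$. ∎

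### A.5 Completing the proof

Lemmas 3 and 4 give the first assertion and part (a). It remains to prove (b).

Suppose that the set $I$ of nodes that reach the sensor is not all of $[n]$. Then $A_{ij}=0$ for $i\in I$ and $j\notin I$. So the nodes in $I$ form a smaller network with the same output. It is stable because the determinant in Assumption 1 factors.

Suppose instead that $\alpha_i=\alpha_j$ for some $i\ne j$. Replacing the coordinate $x^{(i)}$ by $x^{(i)}+\epsilon x^{(j)}$ commutes with $\Delta^{\boldsymbol\alpha}$. It therefore gives a stable network with the same output. As $\epsilon$ ranges over $\mathbb R$, the correlation between the noises at nodes $i$ and $j$ takes every value in $(-1,1)$. Within one equivalence class, noise correlations take only finitely many values. Hence some of these networks are not equivalent to the original. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 5

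By Lemma 8, $\dot f=0$ on all of $\mathcal C$.

**Step 1: Noise, denominator and orders.** Along the ray in Step 1 of A.2, both $h(\xi)$ and $\dot h(\xi)$ tend to zero. Both $h(\chi)$ and $\dot h(\chi)$ stay bounded, because $\chi W(\chi)\to0$. Hence the derivative of $\sigma^2$ is zero, and (4) gives

$$
\dot K=K\Big(\frac{\dot P}{P}(\xi)+\frac{\dot P}{P}(\chi)\Big).
$$

By (R2), this identity shows that $\dot P/P$ is holomorphic at every zero of $P$. So it is entire. We have $\dot w_j=\dot\alpha_j\xi w_j$. By (5), $\dot P/P$ is therefore $\mathcal O(1+|\xi|)$ for large $|\operatorname{Re}\xi|$, and it is bounded on the real axis. By Lemma 10 it is constant.

Since $P(0)=1$ for every network, $\dot P=0$. Letting $\xi\to-\infty$ shows that the derivative of $\det A$ vanishes, so $\dot p=0$. Differentiating (8) gives

$$
\sum_j\dot\alpha_j+\sum_j\big(\dot A_{jj}-2\pi\mathrm ik\,\dot\alpha_jA_{jj}\big)e^{-2\pi\mathrm ik\alpha_j}=0\qquad(k\in\mathbb Z).
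$$

Lemma 9(a) and (R1) yield $\dot{\boldsymbol\alpha}=0$.

**Step 2: The change of basis.** Take $H$ as in A.3, and put $T=H^{-1}\dot H$. The shifts of the identity $\dot f=0$ give

$$
\dot H(\xi)\Sigma H(\chi)^\top+H(\xi)\dot\Sigma H(\chi)^\top+H(\xi)\Sigma\dot H(\chi)^\top=0,
$$

and the same identity with $h(\xi)$ in place of $H(\xi)$. Therefore

$$
T(\xi)\Sigma+\dot\Sigma+\Sigma T(\chi)^\top=0,\qquad \dot h=hT. \tag{12}
$$

As before, $T$ is periodic. By (5), $\dot g=\kappa+gS$, where now

$$
\kappa=(bT-\dot b)A,\qquad S=(BT-\dot B)A .
$$

Since $\dot p=0$ and $\dot{\boldsymbol\alpha}=0$, comparing coefficients gives

$$
\dot R=R\begin{pmatrix}0&\kappa\\0&S\end{pmatrix}. \tag{13}
$$

So $T$ is rational in $\zeta$, and its finite poles are roots of $Q$. By (12), its set of poles is invariant under $\zeta\mapsto1/\zeta$. By (R3) and $Q(0)\ne0$, this set is empty. Hence $T$ is constant.

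**Step 3: Normalization.** Evaluate (13) at $\zeta=0$ and $\zeta=1$. By Lemma 1, at both points $\dot R$ has zero top row and the same triangular block pattern as $R$. Hence $\kappa=0$ and $S$ is diagonal. From $\dot g=gS$ we get $\dot h=hS$, so $T=S$.

The diagonal of (12) now reads $2S_{jj}\Sigma_{jj}=-\dot\Sigma_{jj}=0$. Thus $S=T=0$. It follows that $\dot\Sigma=0$, $\dot B=0$ and $\dot b=0$, and so $\dot\theta=0$. ∎

### B.2 Proof of Lemma 6

For $\alpha>0$, the functions $(1-z)^\alpha$ and $(1-z)^\alpha\log(1-z)$ are jointly continuous in $\alpha$ and in $z$ on the closed unit disc. Hence $\theta\mapsto f_\theta$ is continuously differentiable in the supremum norm at every stable $\theta$. So $\mathcal D$ is continuous. With compactness, this also gives the upper bound.

For $m<n$, Lemma 3 shows that $\mathcal D>0$ on $\Theta_m$. By compactness, $\mathcal D$ is bounded away from zero there.

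Suppose that the lower bound on $\Theta_n$ fails. Then there are $\theta_i\in\Theta_n\setminus\{\theta_\star\}$ with $\mathcal D(\theta_i)/\|\theta_i-\theta_\star\|_2\to0$. Any limit point of this sequence has the spectrum of $\theta_\star$. By Lemma 3 and the normalization, it equals $\theta_\star$.

Along a subsequence, $(\theta_i-\theta_\star)/\|\theta_i-\theta_\star\|_2$ converges to a unit vector $\dot\theta$. This vector satisfies $\dot\Sigma_{jj}=0$ for all $j$ and $\dot\gamma_k=0$ for all $k$. Hence $\dot f=0$, which contradicts Lemma 5. ∎

### B.3 Proof of Lemma 7

Let $\Lambda$ bound $f_\theta$ on $\bigcup_m\Theta_m$. Unless stated otherwise, quantities in this proof refer to $\theta_\star$.

**Bias.** Extend $\eta_s$ to negative times, and put $\varrho_s=\sum_{m\ge s}c^\top G_m\eta_{s-1-m}$. The process $\varrho$ is independent of $y$, and $y+\varrho$ is stationary with spectrum $f_{\theta_\star}$. In particular, the covariance of $(y_1,\dots,y_t)$ is at most $\Lambda I$.

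The matrix $G$ is bounded on the unit disc, so $\|G'(z)\|_F=\mathcal O(|1-z|^{\alpha_1-1})$. This is square integrable over the disc. Therefore

$$
\sum_{s\ge1}\mathbb E\varrho_s^2\le\|c\|_2^2\|\Sigma\|_{\rm op}\sum_mm\|G_m\|_F^2
=\frac{\|c\|_2^2\|\Sigma\|_{\rm op}}{\pi}\int_{|z|<1}\|G'\|_F^2=:C_0<\infty .
$$

We have $\gamma_k=\mathbb E[y_sy_{s+k}]+\mathbb E[\varrho_s\varrho_{s+k}]$ and $|\mathbb E[\varrho_s\varrho_{s+k}]|\le\mathbb E\varrho_s^2$. Hence

$$
|\mathbb E\hat\gamma_k-\gamma_k|\le(k\Lambda+C_0)/t .
$$

**Fluctuation.** We use [18, Lemma 1]. For independent standard normal variables $u_i$ and weights $a_i\ge0$, it gives

$$
\mathbb P\Big(\Big|\sum_ia_i(u_i^2-1)\Big|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le2e^{-x}.
$$

The variable $t\hat\gamma_k$ is a quadratic form in $t$ standard normal variables, with eigenvalues in $[-\Lambda,\Lambda]$. Treating the positive and negative eigenvalues separately, we obtain

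$$
|\hat\gamma_k-\mathbb E\hat\gamma_k|\le4\Lambda\big(\sqrt{x/t}+x/t\big)
$$

with probability at least $1-4e^{-x}$. Take $x=\log(4/\delta)+(k+1)\log2$, which is at most $3(k+1)\log(2/\delta)$. The failure probabilities sum to at most $\delta$. Outside the failure events,

$$
\mathcal L(\theta_\star)\le C_2\sqrt{\log(2/\delta)/t}
$$

for a constant $C_2$. The lags $k\ge t$ contribute at most $2\Lambda/t$ to $\mathcal D(\theta)$. So $|\mathcal L(\theta)-\mathcal D(\theta)|\le\mathcal L(\theta_\star)+2\Lambda/t$ for all $\theta$, which proves the claim. ∎

### B.4 Completing the proof

Put $\varepsilon=\sqrt{\log(2/\delta)/t}$, so that $\varepsilon\ge t^{-1/2}$, and work on the event of Lemma 7. The hypothesis on $t$ gives $\varepsilon\le C^{-1/4}t^{-1/4}$ and $t^{-1/4}\le C^{-1/4}$. For $C$ large enough, Lemma 6 therefore yields

$$
\mathcal L(\hat\theta_m)\ge\mu-C_1\varepsilon>t^{-1/4}\quad(m<n),\qquad
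\mathcal L(\hat\theta_n)\le(L+C_1)\varepsilon\le t^{-1/4}.
$$

The second bound compares $\hat\theta_n$ with the net point closest to $\theta_\star$. Thus $\hat n=n$, and

$$
\mu\|\hat\theta-\theta_\star\|_2\le\mathcal D(\hat\theta)\le(L+2C_1)\varepsilon .
$$

After enlarging $C$, this error is at most $t^{-1/4}$, and every nonzero entry of $A_\star$ exceeds $2t^{-1/4}$ in absolute value. The threshold in Algorithm 1 then returns the exact support. ∎

## C Auxiliary Lemmas

**Lemma 8.** *The curve $\mathcal C$ is a connected Riemann surface, on which both $\xi$ and $\chi$ are local coordinates. The function (4), and each of its derivatives in the parameters, is determined by its restriction to the unit circle.*

*Proof.* The map $(\xi,\chi)\mapsto z(\xi)$ is a covering of $\mathbb C\setminus\{0,1\}$. Its fibre over $z$ consists of all values of $(\log(1-z),\log(1-1/z))$, and is a coset of $(2\pi\mathrm i\mathbb Z)^2$. Both logarithms have nonzero derivative, so each is a local coordinate.

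A small loop around $0$ adds $(0,-2\pi\mathrm i)$ to $(\xi,\chi)$. A small loop around $1$ adds $(2\pi\mathrm i,2\pi\mathrm i)$. These two vectors generate the lattice, so $\mathcal C$ is connected.

The principal logarithms at $z=e^{\mathrm i\omega}$, $0<\omega<2\pi$, trace an arc of $\mathcal C$ on which (4) equals $f_\theta(\omega)$. The identity theorem gives the last claim. ∎

**Lemma 9.** *(a) Let $\beta_1,\dots,\beta_r$ be real and distinct modulo $1$. If polynomials $q_l$ satisfy $\sum_lq_l(k)e^{2\pi\mathrm ik\beta_l}=0$ for all $k\in\mathbb Z$, then all $q_l$ vanish. In particular, the functions $e^{\beta_l\xi}$ are linearly independent over the periodic meromorphic functions.*

*(b) Under (R1), there are integers $k_1,\dots,k_n$ with $\det[h_j(\xi+2\pi\mathrm ik_l)]_{l,j}\not\equiv0$.*

*Proof.* The first claim in (a) is the invertibility of confluent Vandermonde matrices. For the second, evaluate a linear relation at the points $\xi+2\pi\mathrm ik$.

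For (b), work over the field of meromorphic functions on $\mathbb C$. Let $V$ be the space of columns $v$ with $h(\xi+2\pi\mathrm ik)v(\xi)\equiv0$ for all $k\in\mathbb Z$. It suffices to show that $V=0$.

The shift $\xi\mapsto\xi+2\pi\mathrm i$ maps $V$ onto itself, and it maps a reduced echelon basis to a reduced echelon basis. Such a basis is unique, so its vectors are periodic. Let $v$ be one of them. By (5), $hv=0$ means

$$
F\begin{pmatrix}bv\\Bv\end{pmatrix}=0 .
$$

By (a), the same column is annihilated by $R$. Lemma 1 and (R1) give $Q\not\equiv0$, so $Bv=0$ and $v=0$. Hence the basis is empty. ∎

**Lemma 10.** *Let $E$ be an entire function that is a quotient of two entire functions of finite order. Suppose that $E$ is bounded on $\mathbb R$, and that $E=\mathcal O(1+|\xi|)$ on $\{|\operatorname{Re}\xi|\ge a\}$ for some $a>0$. Then $E$ is constant.*

*Proof.* We use two classical facts [19]. By Hadamard's factorization theorem, an entire quotient of functions of finite order has finite order. By the Phragmén–Lindelöf principle, an entire function of finite order that is bounded on both edges of a strip is bounded in the strip.

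Apply the second fact to $(E(\xi)-E(0))/\xi$ on the strip $|\operatorname{Re}\xi|\le a$. This function is then bounded on all of $\mathbb C$, so it is constant. Thus $E$ is affine, and boundedness on $\mathbb R$ makes it constant. ∎
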